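# A short complexity proof for a wide-neighborhood predictor-corrector method in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound of Kheirfam and Osmanpour for their predictor-corrector method in semidefinite optimization. The method starts from a strictly feasible point in a wide neighborhood with fixed parameters $\beta,\tau\le 1/3$. Its predictor is the Nesterov-Todd direction, and its corrector may use any scaling of the commutative class. Under the step-size hypothesis of their theorem, or a weaker one, we show that it stops after $\mathcal O\big(\sqrt{n\kappa_\infty}\log(\mathrm{Tr}(X^0S^0)/\varepsilon)\big)$ iterations, where $\kappa_\infty<\infty$ bounds the condition numbers of the corrector scalings. The proof applies one elementary lemma on Newton steps to both stages of the method.

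**Keywords** Semidefinite optimization · Interior-point methods · Wide neighborhood · Predictor-corrector methods · Iteration complexity

**Mathematics Subject Classification** 90C22, 90C51

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over an affine section of the cone of positive semidefinite matrices. Primal-dual interior-point methods solve such problems by keeping their iterates near the central path. The predictor-corrector scheme of Mizuno, Todd and Ye [6], designed for linear optimization (LO), does so by alternating between two nested small neighborhoods, and it needs $\mathcal O(\sqrt nL)$ iterations.

Ai and Zhang [1] reached the same bound in a wide neighborhood for monotone linear complementarity problems. Their idea was to give separate step sizes to the positive and negative parts of the Newton right-hand side. Li and Terlaky [5] carried it over to SDO, and Feng and Fang [3] gave a predictor-corrector version. Kheirfam and Osmanpour [4], extending an LO method of Sayadi Shahraki et al. [9], proposed a corrector that also contains the second-order term of the predictor. Their main result [4, Theorem 1] is the bound stated in the abstract.

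The only proof of that theorem known to us is the one in [4]. It consists of six lemmas and a proposition, and it draws on several further results from [5, 7]. Its longest part follows individual eigenvalues through both stages, case by case. This is delicate because the matrices involved need not commute.

Our proof treats the second-order term as a traceless error of small norm. The return to the inner neighborhood then follows from one matrix inequality, (12) below, with no case distinction. A single lemma gives positive definiteness, the size of the quadratic term and the new proximity, for the predictor and the corrector alike. We use no outside result beyond the spectral, singular value and Schur decompositions. The argument also tolerates a longer predictor step than [4, Theorem 1] allows.

Several ingredients are known, and we prove them in the form we need. The weighted identity in Lemma 1, and part (i) of that lemma, go back to Monteiro and Zhang [7]. Part (ii) is a form of the usual Dikin ellipsoid argument. Part (iii) replaces [5, Proposition 3.1 and Lemma 3.3], and uses the triangularization argument behind Fan's comparison of the eigenvalues of a matrix with those of its symmetric part [2]. The separate estimates of the positive and negative parts follow [1, 5].

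Section 2 fixes the notation, and Sect. 3 describes the method. The proof is in Sect. 4, and Sect. 5 contains closing remarks.

## 2 The SDO problem and the wide neighborhood

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. Given $b\in\mathbb R^m$, $C\in\mathcal S^n$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, we consider the pair

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

We write $\mathcal F^0$ for the set of feasible $(X,y,S)$ with $X,S\succ0$, and $\mu=\mathrm{Tr}(XS)/n$. For a square matrix $A$, put $H(A)=(A+A^T)/2$. For $A\in\mathcal S^n$, we write $A=A^++A^-$, where $A^+\succeq0$ keeps the positive eigenvalues of $A$ and $A^-\preceq0$ keeps the negative ones.

For $X,S\succ0$ and $t\in\mathbb R$, define

$$d(X,S;t)=\big\|(tI-X^{1/2}SX^{1/2})^+\big\|_F=\Big(\sum_{i=1}^n\max\{t-\lambda_i(XS),0\}^2\Big)^{1/2}.$$

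The wide neighborhood of the central path is

$$\mathcal N(\tau,\beta)=\{(X,y,S)\in\mathcal F^0:\ d(X,S;\tau\mu)\le\beta\tau\mu\}.$$

Throughout the paper,

$$0<\beta,\tau\le\tfrac13,\qquad u:=\beta\tau\le\tfrac19,\qquad \theta:=\sqrt{\frac{u}{2n}}<\tfrac14 .$$

Every point of $\mathcal N(\tau,\beta)$ satisfies

$$\lambda_{\min}(XS)\ge(1-\beta)\tau\mu\ge2u\mu. \tag{1}$$

Scaling by $P\succ0$ replaces $(X,S)$ with $(PXP,\,P^{-1}SP^{-1})$, and likewise for directions. It preserves the eigenvalues of $XS$, and hence $\mu$ and $d$. The commutative class

$$\mathcal C(X,S)=\{P\succ0:\ PXSP^{-1}\in\mathcal S^n\}$$

consists of the scalings after which $X$ and $S$ commute. It contains the Nesterov-Todd (NT) scaling $W^{1/2}$ [8], where

$$W=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}.$$

Since $WXW=S$, the NT scaling makes the two scaled matrices equal.

## 3 Search directions and the algorithm

Let $(X,y,S)\in\mathcal F^0$, $P\in\mathcal C(X,S)$ and $R\in\mathcal S^n$. The *$P$-direction with right-hand side $R$* is the solution in $\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ of

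$$\mathrm{Tr}(A_i\Delta X)=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad H\big(P(X\Delta S+\Delta XS)P^{-1}\big)=R. \tag{2}$$

A step along it preserves the linear constraints, and

$$\mathrm{Tr}(\Delta X\Delta S)=0,\qquad \mathrm{Tr}\big((X+\Delta X)(S+\Delta S)\big)=n\mu+\mathrm{Tr}\,R. \tag{3}$$

System (2) is square. By Lemma 1(ii) below and the independence of the $A_i$, it has only the zero solution when $R=0$. It is therefore uniquely solvable for every $R$.

**Algorithm 1** (Kheirfam and Osmanpour [4]). Start from $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta/2)$. While the current point $(X,y,S)$ has $\mathrm{Tr}(XS)>\varepsilon$, perform the following two steps.

*Predictor step.* Let $P_0=W^{1/2}$ and $M_0=P_0XSP_0^{-1}$. Compute the $P_0$-direction $(\Delta X^p,\Delta y^p,\Delta S^p)$ with right-hand side $-M_0$, and set

$$(X_p,y_p,S_p)=(X,y,S)+\alpha_p(\Delta X^p,\Delta y^p,\Delta S^p),\qquad \mu_p=\mathrm{Tr}(X_pS_p)/n .$$

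*Corrector step.* Choose $P\in\mathcal C(X_p,S_p)$ and put

$$\widehat X=PX_pP,\quad \widehat S=P^{-1}S_pP^{-1},\quad M=\widehat X\widehat S,\quad D=\tau\mu_pI-M,\quad E=H(P\Delta X^p\Delta S^pP^{-1}).$$

At $(X_p,y_p,S_p)$, compute the $P$-directions $\Delta_-$ and $\Delta_+$ with right-hand sides $D^--\alpha_pE$ and $D^+$, respectively. With

$$\overline G=(\widehat S\otimes I+I\otimes\widehat S)^{-1}(\widehat X\otimes I+I\otimes\widehat X),\qquad \kappa=\mathrm{cond}(\overline G),\qquad \alpha_2=\frac1{2\sqrt\kappa},\qquad \alpha_1=\theta\alpha_2,$$

the next iterate is $(X',y',S')=(X_p,y_p,S_p)+\alpha_1\Delta_-+\alpha_2\Delta_+$.

Let $x_i,s_i$ be the eigenvalues of $\widehat X,\widehat S$ in a common orthonormal eigenbasis. The eigenvalues of $\overline G$ are $(x_i+x_j)/(s_i+s_j)$, and each lies between $x_i/s_i$ and $x_j/s_j$. Hence

$$\kappa=\mathrm{cond}(\widehat X\widehat S^{-1})=\frac{\max_i x_i/s_i}{\min_i x_i/s_i}\ge1 .$$

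The hypothesis of [4, Theorem 1] on the predictor step size is $\alpha_p\le\alpha_1/2=\theta/(4\sqrt\kappa)$. We assume only

$$0\le\alpha_p\le\frac{\theta}{4\kappa^{1/4}}. \tag{4}$$

**Remark 1** The listing of the algorithm in [4] sets $\alpha_p=\theta/4$, which meets the hypothesis of the theorem there only when $\kappa=1$. We follow the theorem and regard $\alpha_p$ as a parameter. Also, [4] uses one notation for both scalings, so $E$ could be read with $P_0$ in place of $P$. Our proof covers both readings.

## 4 Complexity analysis

The following lemma describes one Newton step in scaled variables. It will serve for both stages.

**Lemma 1** *Let $X,S\succ0$ commute, with $M:=XS\succeq\ell I$ for some $\ell>0$, and let $\kappa=\mathrm{cond}(XS^{-1})$. Let $U,V\in\mathcal S^n$ satisfy $\mathrm{Tr}(UV)=0$, and put*

$$R=H(XV+US),\qquad \omega=\|M^{-1/2}R\|_F .$$

*Then:*

*(i) $\|UV\|_F\le\frac12\sqrt\kappa\,\omega^2$.*

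*(ii) $\pm U\preceq(\omega/\sqrt\ell)X$ and $\pm V\preceq(\omega/\sqrt\ell)S$.*

*(iii) If $\omega^2<\ell$, then $X+U\succ0$ and $S+V\succ0$. In that case, for any $t\in\mathbb R$ and any symmetric $B\succeq tI-M-R$,*

$$d(X+U,S+V;t)\le\|B\|_F+\tfrac12\sqrt\kappa\,\omega^2 .$$

*Proof* After an orthogonal change of basis, $X=\mathrm{diag}(x_i)$ and $S=\mathrm{diag}(s_i)$. Put $\lambda_i=x_is_i$ and $g_{ij}=(x_i+x_j)/(s_i+s_j)$. We have

$$2R_{ij}=(s_i+s_j)U_{ij}+(x_i+x_j)V_{ij}.$$

Square this, divide by $(x_i+x_j)(s_i+s_j)$ and sum over $i,j$. The cross terms add up to $2\,\mathrm{Tr}(UV)=0$, so the arithmetic-geometric mean inequality gives

$$\sum_{i,j}\Big(\frac{U_{ij}^2}{g_{ij}}+g_{ij}V_{ij}^2\Big)=\sum_{i,j}\frac{4R_{ij}^2}{(x_i+x_j)(s_i+s_j)}\le\sum_{i,j}\frac{R_{ij}^2}{\sqrt{\lambda_i\lambda_j}}\le\sum_{i,j}\frac{R_{ij}^2}{2}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)=\omega^2. \tag{5}$$

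(i) Since $\max g_{ij}/\min g_{ij}=\kappa$, the left side of (5) is at least $2\|U\|_F\|V\|_F/\sqrt\kappa$. Now use $\|UV\|_F\le\|U\|_F\|V\|_F$.

(ii) From $s_i\ge\ell/x_i$ we get $1/g_{ij}\ge\ell/(x_ix_j)$. Thus (5) gives $\|X^{-1/2}UX^{-1/2}\|_F^2\le\omega^2/\ell$, which implies the claim for $U$. The argument for $V$ is the same.

(iii) Positive definiteness follows from (ii). Consequently $A:=tI-(X+U)(S+V)$ has real eigenvalues, and

$$H(A)=tI-M-R-H(UV)\preceq Z:=B-H(UV).$$

In an orthonormal basis in which $A$ is triangular, the eigenvalues of $A$ are its diagonal entries, and $A_{ii}=H(A)_{ii}\le Z_{ii}$. The positive parts of these eigenvalues therefore have Euclidean norm at most $\|Z\|_F\le\|B\|_F+\|UV\|_F$. Part (i) finishes the proof. $\square$

### 4.1 The predictor step

**Lemma 2** *Let $(X,y,S)\in\mathcal N(\tau,\beta/2)$ and $0\le\alpha_p\le\theta/4$. Then $\mu_p=(1-\alpha_p)\mu\ge\frac{15}{16}\mu$, the point $(X_p,y_p,S_p)$ lies in $\mathcal N(\tau,\beta)$, and*

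$$d(X_p,S_p;\tau\mu_p)\le\tfrac12u\mu_p+\tfrac12\alpha_p^2n\mu. \tag{6}$$

*Moreover, for every $P\in\mathcal C(X_p,S_p)$,*

$$\mathrm{Tr}\,E=0,\qquad \|E\|_F\le\tfrac58\kappa^{1/4}n\mu. \tag{7}$$

*Proof* The statement about $\mu_p$ follows from (3) and $\alpha_p<1/16$.

Let a tilde denote scaling by $P_0$, so that $\widetilde X=\widetilde S$. We apply Lemma 1 to this pair and the step $\alpha_p(\Delta\widetilde X^p,\Delta\widetilde S^p)$. The condition number is $1$, and by (1) we may take $\ell=2u\mu$. Since $R=-\alpha_pM_0$,

$$\omega^2=\alpha_p^2n\mu\le u\mu/32=\ell/64 .$$

Part (iii), with $t=\tau\mu_p$ and $B=(1-\alpha_p)(\tau\mu I-M_0)^+$, gives $X_p,S_p\succ0$ and (6). The right side of (6) is at most $(\frac12+\frac1{60})u\mu_p$, so the predicted point lies in $\mathcal N(\tau,\beta)$.

Part (ii) shows that $\widetilde X_p$ and $\widetilde S_p$ both lie between $\frac78\widetilde X$ and $\frac98\widetilde X$. Part (i), applied to the full step, gives

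$$\|\Delta\widetilde X^p\Delta\widetilde S^p\|_F\le n\mu/2 .$$

Together with (3), this already proves (7) if $E$ is read with $P_0$.

To pass to the scaling $P$, let $T=PP_0^{-1}$. Then

$$\widehat X=T\widetilde X_pT^T,\qquad \widehat S=T^{-T}\widetilde S_pT^{-1},\qquad E=H(T\Delta\widetilde X^p\Delta\widetilde S^pT^{-1}).$$

If $\sigma$ is a singular value of $T$, with left and right singular vectors $z$ and $w$, then

$$\frac{z^T\widehat Xz}{z^T\widehat Sz}=\sigma^4\,\frac{w^T\widetilde X_pw}{w^T\widetilde S_pw}.$$

The left side lies between the extreme eigenvalues of $\widehat X\widehat S^{-1}$, and the last quotient lies in $[\frac79,\frac97]$. Comparing the largest and the smallest $\sigma$ gives $\mathrm{cond}(T)^4\le(\frac97)^2\kappa$, so $\mathrm{cond}(T)\le\frac54\kappa^{1/4}$. Now (7) follows from $\|E\|_F\le\mathrm{cond}(T)\,n\mu/2$ and (3). $\square$

### 4.2 The corrector step

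**Proposition 1** *Let $(X,y,S)\in\mathcal N(\tau,\beta/2)$ and suppose that (4) holds. Then $(X',y',S')\in\mathcal N(\tau,\beta/2)$, and $\mu':=\mathrm{Tr}(X'S')/n$ satisfies*

$$(1-\alpha_1)\mu_p\le\mu'\le(1-\alpha_1/3)\mu_p. \tag{8}$$

*Proof* By linearity, the corrector step is the $P$-direction with right-hand side

$$R=\alpha_1D^-+\alpha_2D^+-F,\qquad F:=\alpha_1\alpha_pE .$$

Condition (4) gives $\alpha_p^2n\le\alpha_2u/16$ and $\alpha_1\alpha_p\kappa^{1/4}n\le\alpha_2u/8$. Insert these bounds and $\mu\le\frac{16}{15}\mu_p$ into (6) and (7). As $\alpha_2\le\frac12$, we obtain

$$\|D^+\|_F\le\Big(\frac12+\frac{\alpha_2}{30}\Big)u\mu_p\le\frac{u\mu_p}{\sqrt2},\qquad \|F\|_F\le\frac{\alpha_2u\mu_p}{12},\qquad \mathrm{Tr}\,F=0. \tag{9}$$

By (1), $M\succeq\ell I$ with $\ell=2u\mu_p$. The matrices $M$, $D^+$ and $D^-$ commute, $D^+D^-=0$, and $-M\preceq D^-\preceq0$.

*Length of the step.* These facts give

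$$\|M^{-1/2}(\alpha_1D^-+\alpha_2D^+)\|_F^2\le\alpha_1^2n\mu_p+\frac{\alpha_2^2\|D^+\|_F^2}{\ell}\le\Big(\frac12+\frac14\Big)\alpha_2^2u\mu_p .$$

Adding the contribution of $F$, we get

$$\omega=\|M^{-1/2}R\|_F\le\Big(\frac{\sqrt3}2+\frac1{12\sqrt2}\Big)\alpha_2\sqrt{u\mu_p}<\alpha_2\sqrt{u\mu_p}.$$

Therefore

$$\omega^2<\ell,\qquad \tfrac12\sqrt\kappa\,\omega^2\le\tfrac14\alpha_2u\mu_p, \tag{10}$$

and Lemma 1(iii), applied at $(\widehat X,\widehat S)$, shows that $(X',y',S')\in\mathcal F^0$.

*Duality gap.* By (3) and (9),

$$n\mu'=n\mu_p+\alpha_1\mathrm{Tr}\,D^-+\alpha_2\mathrm{Tr}\,D^+. \tag{11}$$

The two traces satisfy

$$-n\mu_p\le\mathrm{Tr}\,D^-\le\mathrm{Tr}\,D=-(1-\tau)n\mu_p,\qquad 0\le\alpha_2\mathrm{Tr}\,D^+\le\alpha_2\sqrt n\,\|D^+\|_F\le\alpha_1\sqrt u\,n\mu_p .$$

Since $1-\tau-\sqrt u\ge\frac13$, inserting these into (11) proves (8).

*Proximity.* Because $\mu'\le\mu_p$ and $D^-\preceq0$,

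$$\tau\mu'I-M-R\ \preceq\ D-R\ =\ (1-\alpha_2)D^++(1-\alpha_1)D^-+F\ \preceq\ (1-\alpha_2)D^++F. \tag{12}$$

Take the last matrix as $B$ in Lemma 1(iii). By (9) and (10),

$$\frac{d(X',S';\tau\mu')}{u\mu_p}\le\frac{1-\alpha_2}2+\frac{\alpha_2}{30}+\frac{\alpha_2}{12}+\frac{\alpha_2}4=\frac12\Big(1-\frac4{15}\alpha_2\Big)\le\frac{1-\alpha_1}2,$$

where the last inequality holds because $\alpha_1=\theta\alpha_2<\alpha_2/4$. The lower bound in (8) now gives $d(X',S';\tau\mu')\le\frac\beta2\tau\mu'$. $\square$

The iteration bound follows directly.

**Theorem 1** *Let $0<\beta,\tau\le\frac13$, $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta/2)$ and $0<\varepsilon<\mathrm{Tr}(X^0S^0)$. Suppose that every iteration of Algorithm 1 satisfies (4), as it does when $0\le\alpha_p\le\alpha_1/2$. Suppose also that the supremum $\kappa_\infty$ of $\mathrm{cond}(\overline G)$ over the iterations is finite. Then all iterates lie in $\mathcal N(\tau,\beta/2)$, and the algorithm stops with $\mathrm{Tr}(XS)\le\varepsilon$ after at most*

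$$\left\lceil 6\sqrt{\frac{2n\kappa_\infty}{\beta\tau}}\ \log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}\right\rceil$$

*iterations. For fixed $\beta$ and $\tau$, this is $\mathcal O\big(\sqrt{n\kappa_\infty}\log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}\big)$.*

*Proof* By induction, Lemma 2 and Proposition 1 apply at every iteration. Each iteration multiplies the duality gap by at most

$$(1-\alpha_p)(1-\alpha_1/3)\le\exp\Big(-\frac{\theta}{6\sqrt{\kappa_\infty}}\Big),$$

and $\theta=\sqrt{\beta\tau/(2n)}$. $\square$

## 5 Concluding remarks

We have derived [4, Theorem 1], for the same parameter range and the whole commutative class, from two applications of one lemma. The corrector analysis needs to know only that $E$ is traceless and obeys the norm bound (7).

The weaker condition (4) has a further consequence. If a bound $\bar\kappa\ge\kappa_\infty$ is known in advance, we may take $\alpha_p=\theta/(4\bar\kappa^{1/4})$. For fixed $\beta$ and $\tau$, the factor $1-\alpha_p$ alone then gives $\mathcal O\big(\bar\kappa^{1/4}\sqrt n\log(\mathrm{Tr}(X^0S^0)/\varepsilon)\big)$ iterations. For the NT corrector, $\bar\kappa=1$. For the Helmberg-Kojima-Monteiro scalings $P=S_p^{1/2}$ and $P=X_p^{-1/2}$, Lemma 2 and (1) give $\kappa=\mathrm{cond}(M)\le n/(2u)$. With this choice of $\alpha_p$, these correctors need $\mathcal O\big(n^{3/4}\log(\mathrm{Tr}(X^0S^0)/\varepsilon)\big)$ iterations.
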